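# Approximating Tail Sums and Ordered Objectives in Min Sum Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *min sum set cover*, sets are chosen one at a time, and each element pays the time at which it is first covered. Feige, Lovász, and Tetali showed that the approximation threshold of this problem is 4, and that the greedy algorithm keeps this ratio if only the earliest covered elements are charged. We ask what happens if only the *last* $f$ fraction of the elements is charged. This is min sum set cover when $f=1$, and min set cover when a single element is charged.

For every fixed $f$ we determine the NP-hardness threshold and show that the greedy algorithm attains it. The threshold is exactly 4 for all $f\ge 4/(e^2+5)\approx 0.323$. For smaller $f$ it is given by an explicit formula, which equals $\ln(1/f)+1+o(1)$ as $f\to0$. More generally, for every fixed, efficiently computable, nonnegative weighting of the sorted cover times, the threshold is the best constant in a Hardy inequality. This constant is at least $e$ and can be arbitrarily close to $e$. For every fixed rearrangement-invariant norm of the cover times, it is NP-hard to achieve any constant ratio below that of the greedy algorithm, and that ratio is at least 4.

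**Key Words.** Greedy algorithm, Ordered objectives, Hardy's inequality, NP-hardness, Threshold.

## 1. Introduction

Min sum set cover (**mssc**) and min set cover can both be posed as ordering problems. The first minimizes the average cover time and the second minimizes the largest one. Feige, Lovász, and Tetali [9] also considered a variant of **mssc** that charges only the elements covered first. We study the mirror image of that variant, which charges only the elements that wait longest. It gives a continuous passage from **mssc** to set cover, and we want to know where and how the constant 4 turns into a logarithm.

**Notation.** As in [9], vertices cover hyperedges. The input is a hypergraph $H(V,E)$ with $m$ nonempty hyperedges, repetitions allowed. Given an ordering of $V$, the *cover time* of a hyperedge is the position of its earliest vertex. The sorted cover times are $t_1\le\dots\le t_m$. The *mass* of a set of hyperedges is its size divided by $m$. We write $x^+=\max(x,0)$.

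**Ordered objectives.** A *weight function* is a function $w:[0,1]\to[0,\infty)$ with $0<\int_0^1w\le1$. It defines the objective
$$\mathrm{cost}_w=\sum_{i=1}^m t_i\int_{(i-1)/m}^{i/m}w(x)\,dx .$$
The choice $w\equiv1$ gives **mssc**.

**Windows and tails.** For $0\le a<b\le1$, the *window* $[a,b]$ is the weight function that equals $1/(b-a)$ on $[a,b]$ and 0 elsewhere. When $am$ and $bm$ are integers, its cost is the average of $t_{am+1},\dots,t_{bm}$. The variant studied in [9] is the case $a=0$. The *tail problem* is the window $[1-f,1]$.

**Norms.** A *norm objective* has the form $\sup_{w\in\mathcal W}\mathrm{cost}_w$, where $\mathcal W$ is a family of nondecreasing weight functions that contains $w\equiv1$. Examples are the tail problem and the means $(\frac1m\sum_i t_i^p)^{1/p}$. By duality, every rearrangement-invariant Banach function norm on $[0,1]$ with $\|1\|=1$, applied to the step function of the cover times, has this form [4, Chapter 2].

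In all hardness results the objective is fixed and does not depend on the input.

### 1.1. *Related Work*

The greedy algorithm approximates **mssc** within 4 [2], [9]. Its analysis is tight [3], and every smaller constant is NP-hard to achieve [9]. For set cover the threshold is $\ln m$ [8]. Golovin et al. [10] showed that the greedy algorithm is an $O(p)$-approximation for the $\ell_p$ norm of the cover times. Bansal et al. [1] found its exact ratio $(p+1)^{1+1/p}$ and proved matching NP-hardness. Apart from these norms and the windows $[0,b]$, we know of no ordered objective for which a tight constant ratio had been determined.

Tail sums and ordered weights are standard objectives in load balancing and clustering [6]. A different family of set cover objectives, based on the sizes of the parts of the cover, is studied in [5].

The closest work in method is that of Rubinstein and Zhao [13], who prove that the greedy algorithm is optimal for submodular maximization under every distribution of budgets. They match the greedy guarantee at all budgets at once by a weighted disjoint union of hard coverage instances. A particular union of this kind appears already in [9]. Our reduction uses the same idea, and starts from a form of Feige's theorem [8] that is sketched in [9] and proved by Ezra, Feldman, and Schlesinger [7]. Our contribution is to identify the resulting thresholds with Hardy constants and to evaluate them.

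For Hardy's inequality see [11, Theorem 327], and for an extension to a class of convex functions see Levinson [12].

### 1.2. *New Results*

For $\beta\ge2$ let
$$R_\beta=1+\frac{\beta-1}{\beta^2}+\Big(1-\frac1\beta\Big)^2e^{\beta}.$$
This function increases from $R_2=(e^2+5)/4$ to infinity. For $0<f\le1$ define
$$\rho(f)=\begin{cases}4&\text{if } f\ge 4/(e^2+5),\\[2pt] \beta^2/(\beta-1)&\text{if } f=1/R_\beta\text{ with }\beta>2.\end{cases}$$

**THEOREM 1.** *Fix a window $[a,b]$ and let $f=(b-a)/b$.*

1. *The greedy algorithm approximates the window objective within a ratio of $\rho(f)$.*
2. *For every $\varepsilon>0$, achieving a ratio of $\rho(f)-\varepsilon$ is NP-hard.*

Thus the average over the slowest third of the hyperedges is exactly as approximable as the overall average. For the slowest tenth the threshold is about 4.49, and for the slowest hundredth about 6.28. Since $\ln R_\beta=\beta-2/\beta+O(\beta^{-2})$, as $f\to0$ we have
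$$\rho(f)=\ln(1/f)+1+\frac{3+o(1)}{\ln(1/f)} .$$

Theorem 1 comes from a general formula. For a weight function $w$ and $u\in[0,1]$, put
$$W(u)=\int_{1-u}^1w(x)\,dx,\qquad \Phi(u)=\int_0^uW(x)\,dx .$$
A *profile* is a nonincreasing function $g:(0,\infty)\to[0,1]$. Define
$$\bar g(p)=\frac1p\int_0^pg(s)\,ds,\qquad I_w(g)=\int_0^\infty\Phi(g(p))\,dp .$$
Then $\bar g$ is also a profile, and $\bar g\ge g$. Let $I=I_w$ for an ordered objective, and $I=\sup_{w\in\mathcal W}I_w$ for a norm objective. The *Hardy constant* of the objective is the least $C$ such that
$$I(\bar g)\le C\,I(g)\quad\text{for every profile }g, \tag{1}$$
and is $\infty$ if there is no such $C$. For $w\equiv1$, (1) is Hardy's inequality $\int\bar g^{\,2}\le4\int g^2$.

We call $w$ *efficiently computable* if $W(i/m)$ can be computed within an additive error $\delta$ in time polynomial in $m$ and $1/\delta$. We write **opt** and **greedy** for the optimal cost and the cost of the greedy ordering.

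**THEOREM 2.** *Fix a weight function $w$, with Hardy constant $C$.*

1. *If $C<\infty$, then $\mathbf{greedy}\le C\cdot\mathbf{opt}+1$. If in addition $w$ is efficiently computable, then for every fixed $\varepsilon>0$ a ratio of $C+\varepsilon$ is achievable in polynomial time.*
2. *Achieving any constant ratio below $C$ is NP-hard.*
3. *Always $C\ge e$. For $w(x)=q(1-x)^{q-1}$ with $q>0$, we have $C=(1+1/q)^{q+1}$.*

For integer $q$, the last objective is the expected time until the first of $q$ independent random hyperedges is covered. Its threshold is $27/8$ for $q=2$ and tends to $e$ as $q$ grows.

The next theorem extends the optimality of the greedy algorithm from the $\ell_p$ norms [1] to all norm objectives. It also shows that none of them has a lower threshold than **mssc**.

**THEOREM 3.** *Fix a norm objective, with Hardy constant $C$.*

1. *If $C<\infty$, the greedy algorithm approximates it within a ratio of $C$.*
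2. *Achieving any constant ratio below $C$ is NP-hard.*
3. *Always $C\ge4$.*

Section 2 proves the upper bounds in terms of $C$. Section 3 shows that $C=\rho(f)$ for windows, and Section 4 proves the third parts of Theorems 2 and 3. Section 5 proves the hardness statements.

## 2. The Greedy Algorithm

At each step the greedy algorithm takes a vertex that lies in the largest number of uncovered hyperedges. It does not depend on the objective.

Suppose an ordering leaves mass $r_t$ uncovered after $t$ steps. The hyperedges with cover time above $t$ are the last $mr_t$ in sorted order, so
$$\mathrm{cost}_w=\sum_{t\ge0}W(r_t). \tag{2}$$
For a profile $g$ and $0<x\le1$, define the *price* $P_g(x)=\sup\{p:g(p)\ge x\}$, with $\sup\emptyset=0$. It is nonincreasing in $x$. Fubini's theorem gives, with the convention $0\cdot\infty=0$,
$$I_w(g)=\int_0^1W(x)P_g(x)\,dx. \tag{3}$$

A profile is *simple* if it has the form
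$$g(p)=\sum_{j=1}^{\ell}\mu_j\mathbf 1[p<p_j],\qquad \mu_j>0,\quad 0<p_1\le\dots\le p_\ell .$$
Put $\tau_j=\mu_jp_j$. One should think of $\ell$ groups of hyperedges, where group $j$ has mass $\mu_j$ and can be covered in time $\tau_j$. Note that
$$\bar g(p)=\sum_j\min(\mu_j,\tau_j/p). \tag{4}$$

We attach two nonincreasing curves to a simple profile, both starting at $\sum_j\mu_j$. The curve $L(t)$ drops linearly by $\mu_1$ in time $\tau_1$, then by $\mu_2$ in time $\tau_2$, and so on, and finally stays at 0. The second curve describes the best progress possible if each group can only be covered at an exponential rate:
$$U(t)=\min\Big\{\sum_j\mu_je^{-\theta_j/\tau_j}\ :\ \theta_j\ge0,\ \sum_j\theta_j\le t\Big\}.$$

**LEMMA 4.** *For every simple profile $g$ and every weight function $w$,*
$$\int_0^\infty W(L(t))\,dt=I_w(g),\qquad\int_0^\infty W(U(t))\,dt=I_w(\bar g).$$

**PROOF.** On its $j$th piece, $L$ has slope $-1/p_j$ and passes through levels $x$ with $P_g(x)=p_j$. Substituting $x=L(t)$ and using (3) gives the first identity.

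For $p\ge p_1$ let $\theta_j(p)=\tau_j(\ln(p/p_j))^+$ and $\theta(p)=\sum_j\theta_j(p)$. At this point, the $j$th partial derivative of $\sum_j\mu_je^{-\theta_j/\tau_j}$ equals $-1/p$ if $\theta_j>0$, and is at least $-1/p$ otherwise. By convexity the point is a minimizer for $t=\theta(p)$. Hence $U(\theta(p))=\bar g(p)$ by (4).

On $[p_1,\infty)$ the function $\theta$ increases from 0 to $\infty$, and $\bar g$ decreases strictly from $\sum_j\mu_j$ to 0. Except at the points $p_j$,
$$\theta'(p)=\frac1p\sum_{j:\,p_j<p}\tau_j=-p\,\bar g'(p).$$
Substituting $t=\theta(p)$ and then $x=\bar g(p)$ turns $\int W(U(t))\,dt$ into $\int W(x)P_{\bar g}(x)\,dx$, which is $I_w(\bar g)$. □

Now fix an optimal ordering $\sigma$, and let $s_t$ be the mass it leaves uncovered after $t$ steps. Fix an integer $K\ge0$ with $s_K>0$. Consider the ordering that copies $\sigma$ for $K$ steps and then proceeds greedily, and let $r_t$ be its uncovered mass. For $K=0$ this is the greedy ordering.

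Let $\mu_1\ge\dots\ge\mu_\ell$ be the nonzero numbers among $s_t-s_{t+1}$ for $t\ge K$. Let $g$ be the simple profile with these masses and $p_j=1/\mu_j$, so that every $\tau_j$ is 1. For integer $t\ge0$ we have $s_{K+t}\ge L(t)$. Since $W(L(t))$ is nonincreasing, Lemma 4 gives, for every $w$,
$$\sum_{t\ge K}W(s_t)\ge I_w(g). \tag{5}$$

**PROPOSITION 5.** *If $h\ge g$ is a profile, $t\ge K$ and $r_t>0$, then $(r_t-r_{t+1})P_{\bar h}(r_t)\ge1$.*

**PROOF.** Let $\lambda=r_t-r_{t+1}>0$. The hyperedges that are uncovered after step $K$ split into $\ell$ groups according to their cover time in $\sigma$. The hyperedges in a group share a vertex. By the greedy choice, each group therefore has uncovered mass at most $\lambda$ after step $t$. By (4),
$$r_t\le\sum_j\min(\mu_j,\lambda)=\bar g(1/\lambda)\le\bar h(1/\lambda).$$
Hence $P_{\bar h}(r_t)\ge1/\lambda$. □

**PROOF OF THEOREM 2, PART 1.** The function $W$ is nondecreasing and $P_{\bar g}$ is nonincreasing. So Proposition 5 gives, for $t\ge K$,
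$$W(r_{t+1})\le\int_{r_{t+1}}^{r_t}W(x)P_{\bar g}(x)\,dx .$$
Summing over $t$, and using (3), (1) and (5),
$$\sum_{t>K}W(r_t)\le I_w(\bar g)\le C\sum_{t\ge K}W(s_t).$$
As $r_t=s_t$ for $t\le K$ and $C\ge1$, the ordering costs at most $C\cdot\mathbf{opt}+W(s_K)$. Taking $K=0$ proves the first claim.

In general $W(s_K)\le\mathbf{opt}/(K+1)$, by (2). Take $K=\lceil2/\varepsilon\rceil$ and complete every sequence of at most $K$ vertices greedily. One of these polynomially many orderings has ratio at most $C+\varepsilon/2$. (If $s_K=0$, one of them is optimal.) Each cost is a sum of at most $|V|$ values of $W$ and is at least the constant $W(1)$. We can therefore evaluate the costs accurately enough to select an ordering of ratio at most $C+\varepsilon$. □

For windows and norms the additive term can be removed.

**THEOREM 6.** *Suppose the objective is a norm objective, or is given by a weight function that for some $b$ is nondecreasing on $[0,b]$ and zero on $(b,1]$. If its Hardy constant $C$ is finite, then $\mathbf{greedy}\le C\cdot\mathbf{opt}$.*

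**PROOF.** Take $K=0$, and consider first a single weight function. Put $\alpha=1-b$. Then $W$ vanishes on $[0,\alpha]$ and is concave on $[\alpha,1]$. If $\mu_1>b$, then $r_1<\alpha$ and $\mathbf{greedy}=W(1)$, which is optimal. So assume $\mu_1\le b$, that is, $bp_1\ge1$.

Let $h=\max(g,\alpha)$ and $P=P_{\bar h}$. Then $I_w(h)=I_w(g)$. The function $\bar h$ is continuous, equals 1 on $(0,p_1]$, and tends to $\alpha$. Thus for $\alpha<x\le1$ we have $p_1\le P(x)<\infty$ and $\bar h(P(x))=x$. Equivalently,
$$(x-\alpha)P(x)=\int_0^{P(x)}(h(p)-\alpha)\,dp .$$
The right side is nonincreasing in $x$ and is at least $bp_1\ge1$. By concavity, $W(x)/(x-\alpha)$ is also nonincreasing. Hence $W(x)P(x)$ is nonincreasing on $(\alpha,1]$.

For each $t$ with $r_t>\alpha$, let $J_t=(r_t-1/P(r_t),\,r_t]$. This interval lies in $(\alpha,1]$ because $(r_t-\alpha)P(r_t)\ge1$. Therefore $W(r_t)\le\int_{J_t}WP$. By Proposition 5 we have $J_t\subseteq(r_{t+1},r_t]$, so the intervals are disjoint. Summing gives
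$$\mathbf{greedy}\le I_w(\bar h)\le C\,I_w(h)=C\,I_w(g)\le C\cdot\mathbf{opt}.$$

For a norm objective, run the same argument for each $w\in\mathcal W$ with $b=1$. Then $\mu_1\le b$ and $h=g$, and $g$ does not depend on $w$. We get $\sum_tW(r_t)\le I_w(\bar g)$ for every $w\in\mathcal W$. Taking suprema here and in (5) gives $\mathbf{greedy}\le I(\bar g)\le C\,I(g)\le C\cdot\mathbf{opt}$. □

## 3. Windows

**THEOREM 7.** *The Hardy constant of the window $[a,b]$ is $\rho(f)$, where $f=(b-a)/b$.*

We first normalize the problem. Let $\psi$ be the Huber function
$$\psi(z)=\begin{cases}z^2/2&\text{if }0\le z\le1,\\ z-1/2&\text{if }z\ge1.\end{cases}$$
With $\alpha=1-b$, the window has $\Phi(u)=(b-a)\,\psi\big((u-\alpha)^+/(b-a)\big)$. Replacing a profile $g$ by $\max(g,\alpha)$ leaves $I(g)$ unchanged and does not decrease $I(\bar g)$. We may therefore assume $g\ge\alpha$ and substitute $z=(g-\alpha)/(b-a)$. The Hardy constant is thus $C_{1/f}$, where $C_R$ denotes the least constant such that
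$$\int_0^\infty\psi(\bar z(p))\,dp\le C_R\int_0^\infty\psi(z(p))\,dp\quad\text{for all nonincreasing }z:(0,\infty)\to[0,R]. \tag{6}$$

The classical proof of Hardy's inequality integrates the derivative of $p\,\bar z(p)^2$. We replace the square by a potential adapted to $\psi$.

Fix $\beta\ge2$, and write $C=\beta^2/(\beta-1)$ and $R=R_\beta$. Define
$$A(y)=\begin{cases}\beta y&\text{if }0\le y\le1/\beta,\\[2pt] y+\dfrac1C+\Big(1-\dfrac1\beta\Big)^2e^{C(y-1/\beta)}&\text{if }1/\beta\le y\le1.\end{cases}$$
Both formulas give $A(1/\beta)=1$. Since $C(1-1/\beta)=\beta$, we have $A(1)=R$. So $A$ is an increasing bijection from $[0,1]$ to $[0,R]$. On each piece, differentiation gives
$$\psi'(A(y))\,A'(y)=C\,(A(y)-y). \tag{7}$$
Let $Y$ be the inverse of $A$, and define the potential $B(u)=C\int_0^uY(x)\,dx\ge0$.

**LEMMA 8.** *For all $u\in[0,R]$ and $z\ge0$,*
$$\psi(u)+B(u)+B'(u)(z-u)\le C\psi(z). \tag{8}$$
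*Equality holds if $z=Y(u)$, and also if $z=u=R$.*

**PROOF.** Write $u=A(y)$. We claim that
$$\psi(u)+B(u)=C\,(uy-y^2/2).$$
Both sides vanish at $y=0$. Their derivatives in $y$ are $\psi'(A)A'+CyA'$ and $C(A-y)+CyA'$, which agree by (7). This proves the claim.

As $B'(u)=Cy$, the left side of (8) equals $C(zy-y^2/2)$. Since $y\le1$, the line $z\mapsto zy-y^2/2$ is the tangent to the convex function $\psi$ at $y$. This proves (8), with equality at $z=y$. If $u=R$, then $y=1$, and the tangent coincides with $\psi$ on $[1,\infty)$. □

**PROOF OF THEOREM 7.** Let $z$ be as in (6) and let $u=\bar z$. Then $u$ is locally Lipschitz on $(0,\infty)$, and $pu'=z-u$ almost everywhere. Hence
$$\frac{d}{dp}\big(pB(u)\big)=B(u)+B'(u)(z-u)$$
almost everywhere. Since $B$ is bounded, integrating (8) over $(0,Q)$ gives
$$\int_0^Q\psi(\bar z)\,dp+Q\,B(\bar z(Q))\le C\int_0^Q\psi(z)\,dp. \tag{9}$$
Dropping the nonnegative second term and letting $Q\to\infty$ shows that $C_{R_\beta}\le\beta^2/(\beta-1)$ for every $\beta\ge2$.

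Suppose $1\le1/f\le R_2$. The constant $C_R$ is nondecreasing in $R$, so $C_1\le C_{1/f}\le C_{R_2}\le4$. For $z=\min(1,p^{-\gamma})$ with $0<\gamma<1$, we have
$$\bar z(p)=\frac{p^{-\gamma}-\gamma/p}{1-\gamma}\qquad(p\ge1). \tag{10}$$
Hence $\int\bar z^{\,2}/\int z^2\to4$ as $\gamma\downarrow1/2$. So $C_1\ge4$, and $C_{1/f}=4$.

Now suppose $1/f=R=R_\beta$ with $\beta>2$. Consider the nonincreasing function
$$z(p)=\begin{cases}R&\text{if }p\le1,\\ 1-(\ln p)/C&\text{if }1<p\le e^\beta,\\ \frac1\beta\,(e^\beta/p)^{1-1/\beta}&\text{if }p>e^\beta.\end{cases}$$
On the first range $\bar z=z=R$. On the second range $z$ decreases from 1 to $1/\beta$, and integration gives
$$\bar z(p)=z(p)+\frac1C+\frac{R-1-1/C}{p}=z(p)+\frac1C+\Big(1-\frac1\beta\Big)^2\frac{e^\beta}{p}=A(z(p)).$$
In particular $\bar z(e^\beta)=1$. On the third range $\bar z(p)=(e^\beta/p)^{1-1/\beta}=A(z(p))$.

So (8) is an equality for every $p$, and (9) is an equality for every $Q$. Since $2(1-1/\beta)>1$, the integrals converge and $QB(\bar z(Q))=O(Q\,\bar z(Q)^2)\to0$. Therefore $C_{R_\beta}=\beta^2/(\beta-1)$. □

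The proof explains the change of behavior at $f=4/(e^2+5)$. For larger $f$, the ratio 4 is approached by profiles that resemble $p^{-1/2}$ over more and more scales, as do the hard instances of [3] and [9]. For smaller $f$, a single profile with a faster decaying tail is extremal, and its ratio exceeds 4.

It is observed in [9] that the hardest instances of **mssc**, unlike those of set cover, are not regular. For the tail problem, the profile $\mathbf 1[p<1]$ leads to regular hypergraphs in Section 5. Its ratio in (1) is $(1+\ln(1/f))/(1-f/2)$. This equals 2 at $f=1$, and differs from $\rho(f)$ by $o(1)$ as $f\to0$.

## 4. Other Weights and Norms

**PROOF OF THEOREM 2, PART 3.** For $w(x)=q(1-x)^{q-1}$ we have $\Phi(u)=u^{q+1}/(q+1)$. Hardy's inequality [11] states that $\int\bar g^{\,r}\le(r/(r-1))^r\int g^r$ for $r>1$ and $g\ge0$. By (10), with $\gamma\downarrow1/r$, the constant is sharp already for profiles. Taking $r=q+1$ gives $C=(1+1/q)^{q+1}$.

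Now let $w$ be arbitrary, with $C<\infty$. We average (1) over translates of one profile, which in effect replaces $\Phi$ by an exponential. Extend $\Phi$ by 0 to negative arguments. Fix $Q>1$ and let $\varphi(p)=-\ln\max(1,p)$ on $(0,Q]$. Its running average $\bar\varphi$ is 0 for $p\le1$, and $\varphi(p)+1-1/p$ for $p\ge1$. Both functions take values in $[-\ln Q,0]$.

For $\kappa>0$ and $x\le1$, apply (1) to the profile that equals $(x+\varphi/\kappa)^+$ on $(0,Q]$ and 0 afterwards. This gives
$$\int_0^Q\Phi(x+\bar\varphi/\kappa)\,dp\le C\int_0^Q\Phi(x+\varphi/\kappa)\,dp. \tag{11}$$
Let $F(y)=\int_{-\infty}^y\Phi(x)e^{-\kappa x}dx$. For every $c\le0$,
$$\int_{-\infty}^1\Phi(x+c/\kappa)\,e^{-\kappa x}\,dx=e^cF(1+c/\kappa).$$
Multiplying (11) by $e^{-\kappa x}$ and integrating over $x\le1$ therefore yields
$$F\Big(1-\frac{\ln Q}{\kappa}\Big)\int_0^Qe^{\bar\varphi}\,dp\le C\,F(1)\int_0^Qe^{\varphi}\,dp .$$
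The function $\Phi$ is positive on some interval that is bounded away from 1. Hence $F(1-(\ln Q)/\kappa)/F(1)\to1$ as $\kappa\to\infty$, and so $C\ge\int_0^Qe^{\bar\varphi}/\int_0^Qe^{\varphi}$. As $Q\to\infty$ the denominator diverges and the ratio of the integrands tends to $e$. Thus $C\ge e$. □

**PROOF OF THEOREM 3, PART 3.** Assume $C<\infty$. Let $g_0=\mathbf 1[p<1]$ and $g_{i+1}=\bar g_i$. By induction, $g_{i+1}(p)\ge(\ln p)^i/(i!\,p)$ for $p\ge1$. We have $I(g_0)\le1$. Since $\mathcal W$ contains $w\equiv1$, iterating (1) gives
$$C^{\,i+1}\ge I(g_{i+1})\ge\frac12\int_1^\infty\frac{(\ln p)^{2i}}{(i!)^2p^2}\,dp=\frac12\binom{2i}{i}.$$
Taking $i$th roots and letting $i\to\infty$ gives $C\ge4$. □

For a nondecreasing weight function, the Hardy constant can be estimated within a factor of 4 without solving a variational problem. The upper bound below uses a standard truncation, which plays the role of the shrunken histogram in [9].

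**PROPOSITION 9.** *Let $w$ be a nondecreasing weight function with Hardy constant $C$, and let*
$$\Lambda=\sup_{0<u\le1}\frac1{W(u)}\int_0^u\frac{W(x)}x\,dx .$$
*Then $\Lambda\le C\le4\Lambda$. Hence, unless P = NP, a constant ratio is achievable in polynomial time if and only if $\Lambda<\infty$.*

**PROOF.** For $g=u\cdot\mathbf 1[p<1]$, (3) gives $I(g)\le uW(u)$ and $I(\bar g)=u\int_0^uW(x)\,dx/x$. So $C\ge\Lambda$.

For any profile $g$, if $\bar g(p)\ge x$, then
$$xp\le\int_0^pg\le\frac{xp}2+\int_0^\infty\Big(g-\frac x2\Big)^+=\frac{xp}2+\int_{x/2}^1P_g(y)\,dy .$$
Thus $P_{\bar g}(x)\le(2/x)\int_{x/2}^1P_g$. By (3), Fubini's theorem and the concavity of $W$,
$$I(\bar g)\le2\Lambda\int_0^1P_g(y)\,W(\min(1,2y))\,dy\le4\Lambda\,I(g).$$
The last assertion follows from Theorem 6 and from Theorem 11 below. □

## 5. Hardness of Approximation

We use the following result as a black box.

**THEOREM 10** [7, Proposition 3.2]. *Fix $M>1$ and $0<\varepsilon<1/e$. Given an integer $k$ and a hypergraph $H_0$ in which every vertex covers mass exactly $1/k$, it is NP-hard to distinguish between the following cases.*

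- *Yes: some $k$ vertices cover all hyperedges.*
- *No: for every $x\le Mk$, every set of $x$ vertices leaves mass at least $e^{-x/k}-\varepsilon$ uncovered.*

We take $M=\ln(1/\varepsilon)$, so that the bound in the No case holds for all $x$. An instance with an empty hyperedge is trivially a No instance, so we may assume that there are none.

**THEOREM 11.** *Fix an ordered objective or a norm objective, with Hardy constant $C\le\infty$. For every constant $1\le c<C$, it is NP-hard to approximate the objective within a ratio of $c$.*

**PROOF.** We begin by choosing constants. Since $c<C$, there are a profile $g$ and a weight function $w$ of the objective with
$$I_w(\bar g)>c\,I(g). \tag{12}$$
The profile $g$ is almost everywhere an increasing limit of simple profiles with rational parameters. By monotone convergence, we may assume that $g$ is such a profile. Next raise $g$ to 1 on an interval $(0,\delta)$, with $\delta$ rational. This adds at most $\delta$ to $I(g)$ and does not decrease $I_w(\bar g)$. So we may also assume that $\sum_j\mu_j=1$.

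Let $L$ and $U$ be the curves of $g$, and put
$$S_\varepsilon=\int_0^\infty W\big((U(t)-\varepsilon)^+\big)\,dt .$$
By Lemma 4 and monotone convergence, $S_\varepsilon\to I_w(\bar g)$ as $\varepsilon\to0$. By (12) we can fix $0<\varepsilon<1/e$ and a positive integer $N$ such that all $N\tau_j$ are integers and
$$S_\varepsilon>c\,\big(I(g)+1/N\big). \tag{13}$$
Fix also a positive integer $D$ such that all $D/p_j$ are integers.

Given $(H_0,k)$ from Theorem 10, let $H$ be the disjoint union of $\ell$ blocks. Block $j$ consists of $N\tau_j$ disjoint copies of $H_0$, with every hyperedge repeated $D/p_j$ times. It has $ND\mu_j$ times as many hyperedges as $H_0$, so its mass in $H$ is $\mu_j$. The construction takes polynomial time. Put $T=Nk$.

In the Yes case, the $k$ covering vertices of $H_0$ partition its hyperedges into equal parts. Use these vertices in every copy, taking the blocks in order. Block $j$ is then covered at a constant rate in $T\tau_j$ steps, so the uncovered mass after $t$ steps is $L(t/T)$. For each weight function of the objective, the term $t=0$ in (2) is at most 1, and the remaining terms are bounded by the corresponding integral. By Lemma 4,
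$$\mathbf{opt}\le1+T\,I(g)\le T\big(I(g)+1/N\big).$$

In the No case, take any ordering, and suppose that $T\theta_j$ of its first $t$ vertices lie in block $j$. A copy of $H_0$ in this block receives on average $k\theta_j/\tau_j$ vertices. By convexity of the exponential, the block has uncovered mass at least $\mu_j(e^{-\theta_j/\tau_j}-\varepsilon)$. Since $\sum_j\theta_j\le t/T$, the total uncovered mass is at least $U(t/T)-\varepsilon$. Hence every ordering satisfies
$$\mathrm{cost}_w\ge\sum_{t\ge0}W\big((U(t/T)-\varepsilon)^+\big)\ge T\,S_\varepsilon .$$

By (13), the two cases differ by a factor greater than $c$.

No computability assumption on $w$ is needed to tell the cases apart from a $c$-approximate ordering. In the lower bound, replace $W$ by a nonnegative, nondecreasing step function below it, with finitely many rational values and breakpoints, and close enough to $W$ that (13) still holds. The resulting sum (2) can be evaluated exactly and compared with a fixed rational multiple of $T$. □

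Theorem 11 gives the second parts of Theorems 2 and 3, and Theorem 6 gives the first part of Theorem 3. Theorems 6, 7 and 11 together prove Theorem 1.
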